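# What a Control Pool Is Worth: Minimax Bias of Matching on Marginal Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much bias matching can remove when $n$ treated units are compared with a pool of $m$ controls on $K$ covariates, each divided into $q$ bins. Units are sampled independently, but their covariates may be arbitrarily dependent. The treated-to-control density ratio is bounded, $m/n$ exceeds a constant, and the response is additive with bounded variance. A matching method is any outcome-blind choice of $n$ controls, and bias is averaged over the method's own randomization.

Up to an additive term $1/n$, the minimax mean squared bias has order $\min\{1,Kq/(n\log(m/n))\}$ when $K\ge\log(m/n)$, and order $\min\{1,q/(n^{1-1/K}m^{1/K})\}$ when $K$ is fixed. Between these regimes, the bounds agree within a factor $O(\log(m/n))$. A convex quadratic program attains the upper bounds. Signed weights achieve $O(1/n+Kq/m)$. With many covariates, therefore, $m$ controls are worth only $n\log(m/n)$ to matching, which is the order of the entropy of the treatment labels.

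An exact constant is found for independent covariates with a fixed number of equiprobable bins and diffuse confounding, in a limit where $Kq$ is proportional to $n\log(m/n)$. The removable fraction of the worst-case bias is then $\min\{1,\sqrt{H(t)/\sum_kI(t;X_k)}\}$, with the mutual information evaluated before matching.

**Keywords:** Observational Causal Inference, Matching, Mutual Information, Subset Selection, Minimax Risk

## 1. Introduction

Registries and health records often supply a small treatment group and a very large control pool. It is natural to hope that such a pool contains a well-matched control group. Sun and Nikolaev (2016) search for one by minimizing the mutual information (MI) between the treatment indicator $t$ and the binned covariates. In their experiments, the marginal objective $\sum_kI(t;X_k)$ works much better than the joint one. Yet every method they test deteriorates as covariates are added. They ask how fine the bins should be, when their approach must fail, and what can be gained by relaxing integrality.

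Behind these questions lies one that concerns every matching method: how much confounding can be removed by choosing controls from a pool of a given size? This paper answers it for additive responses, which are the responses that marginal balance is designed to handle.

First, the paper bounds the minimax bias from both sides, assuming only overlap of the covariate distributions. The bounds are governed by the effective pool size

$$m_{\rm eff}=nK\big[(m/n)^{1/K}-1\big].$$

This equals $m-n$ for one covariate, has order $\sqrt{nm}$ for two, and decreases to $n\log(m/n)$ as $K$ grows. The squared bias has order $\min\{1,Kq/m_{\rm eff}\}$, up to the term $1/n$ and a factor that is bounded when $K$ is fixed or $K\ge\log(m/n)$. The lower bound is statistical, so no amount of computation avoids it.

Second, the paper shows that the loss is specific to nonnegative weights. Outcome-blind signed weights use all $m$ controls. There are problems with bounded density ratio in which they are root-$n$ consistent and every outcome-blind nonnegative weighting is inconsistent.

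Third, in a regular asymptotic model, the paper gives the marginal MI objective an operational meaning. Its value on the unmatched data, divided by the entropy of $t$, determines the fraction of the worst-case bias that can be removed.

Section 2 reviews earlier work. Section 3 defines the problem and states the main theorem. Section 4 develops the method that attains the upper bounds. Section 5 gives the MI formula. Sections 6 and 7 discuss limitations and conclude. The appendices prove the lower bounds and the MI formula.

## 2. Earlier Work on the Limits of Matching

The question of how large a pool must be goes back to Rubin (1976). He derived the maximum bias reduction attainable by equal percent bias reducing methods for given distributions and sample sizes. Rubin and Thomas (1992) analyzed matching on estimated linear propensity scores for normal covariates, including the effect of estimation noise. The formula in Section 5 descends from these calculations, but it is a minimax statement over all methods.

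For pair matching, the bias depends strongly on the dimension (Abadie and Imbens, 2006; Jin, 2026). Without replacement, it can persist when controls are locally scarce (Sävje, 2022). Group-level methods instead balance marginal distributions or moments (Rosenbaum et al., 2007; Hainmueller, 2012; Zubizarreta, 2012; Nikolaev et al., 2013).

The theory of these methods includes worst-case optimality given the observed covariates (Kallus, 2020; Armstrong and Kolesár, 2021) and efficiency when the number of constraints grows slowly (Wang and Zubizarreta, 2019). The usual bound on attainable imbalance compares the optimized weights with the true inverse propensity weights (Ben-Michael et al., 2021). For $d$ features, this gives a squared Mahalanobis imbalance of order $d/n$, however large the pool is. Zeng et al. (2024) obtain nearly matching minimax bounds for one discrete covariate, bounded outcomes, and groups of comparable size.

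The author knows of no earlier distribution-free minimax result that describes the dependence on the pool size when several marginal distributions are matched.

The proofs borrow several ideas. The upper bounds use the characterization of threshold sets by Chow (1961), the sampling argument of Clarkson and Shor (1989), and the large symmetric subsets of convex bodies studied by Stein (1956) and Milman and Pajor (2000). The main lower bound is modeled on a Bloom (1970) filter. The threshold in Section 5 is related to those for random polytopes (Dyer et al., 1992) and importance sampling (Chatterjee and Diaconis, 2018).

## 3. Problem Definition

### 3.1 Matching Methods and Their Bias

The treatment group $\mathcal T$ consists of $n$ independent covariate vectors $\mathbf X_i$ with law $P$. The control pool $\mathcal C$ consists of $m$ independent vectors $\mathbf Z_j$ with law $Q$, independent of $\mathcal T$. Each vector has $K\ge1$ coordinates in $\{0,\dots,q-1\}$, where $q\ge2$. Overlap means that

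$$P\le\Gamma Q$$

for a fixed $\Gamma>1$. Throughout, $c$, $C$ and $\rho_0$ are positive constants depending only on $\Gamma$, unless stated otherwise, and $\rho_0$ is sufficiently large. Write

$$\rho=m/n,\qquad L=\log\rho,\qquad r=\rho^{1/K},\qquad p=K(q-1).$$

Treatment is assumed ignorable, and $f(x)=E(Y^0\mid\mathbf X=x)$ is the control response. It is *additive* if $f(x)=\sum_kf_k(x_k)$. The additive functions form a space of dimension $p+1$.

A method maps the covariates of both samples to weights in

$$\mathcal W_N=\Big\{w:\ 0\le w_j\le1/N,\ \sum_jw_j=1\Big\}.$$

It does not use outcomes. Given the covariates, the weighted difference in mean outcomes has bias

$$B(w,f)=\frac1n\sum_{i}f(\mathbf X_i)-\sum_jw_jf(\mathbf Z_j)$$

for the average conditional effect on the treated units.

The case $N=n$ describes matching without replacement. A random group of $n$ controls has inclusion probabilities $nw_j$ for some $w\in\mathcal W_n$. Conversely, every $w\in\mathcal W_n$ arises in this way, because the vertices of $\mathcal W_n$ are the groups of size $n$. The case $N=1$ allows all nonnegative weights, including matching with replacement and normalized propensity weighting.

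The minimax risk is

$$R_N=\inf_{\text{methods}}\ \sup_{P\le\Gamma Q}\ \sup_{\substack{f\text{ additive}\\ \operatorname{Var}_Qf\le1}}E\,B(w,f)^2,\qquad R=R_n .$$

By Jensen's inequality, lower bounds on this risk also apply to mean squared error. If the weights are used directly and the outcomes have conditional variance at most $\sigma^2$, then noise adds at most $2\sigma^2/n$ when $N=n$. It is therefore natural to study $R+1/n$.

### 3.2 The Minimax Bias

**Theorem 1** *Let $m\ge\rho_0n$, and put*

$$\Phi=\min\Big\{1,\frac{q}{n(r-1)}\Big\},\qquad\lambda=\min\{K,\,1+\log r\}.$$

*Then*

$$c\,\Phi/\lambda^2\ \le\ R+1/n\ \le\ C(\Phi+1/n).\tag{1}$$

*The upper bound is attained by Algorithm 1 below. In particular:*

*(a) If $K\ge L$, then $R+1/n\asymp1/n+\min\{1,p/(nL)\}$.*

*(b) If $K$ is fixed, then $R+1/n\asymp1/n+\min\{1,q/(n^{1-1/K}m^{1/K})\}$, with constants depending also on $K$.*

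*(c) If $K\le L$, then $\lambda^2\le2L$.*

*Moreover, if $K\ge\log m$, then $R_1+1/n\ge c\min\{1,p/(n\log m)\}$.*

**Proof** The upper bound is Theorem 7, and the lower bounds are proved in Appendix A. For (a), note that $r\le e$, so $\lambda\le2$ and $r-1\asymp L/K$. For (b), use $\lambda\le K$ and $r\ge\rho_0^{1/K}$. For (c), use $\lambda^2\le K(1+L/K)$. ■

In cases (a) and (b), the bias can be made to vanish uniformly as $n\to\infty$ if and only if

$$q=o\big(n[(m/n)^{1/K}-1]\big).$$

This is the finest binning that the data can support. For $m\ge n^2$ and $K\ge\log m$, the last assertion of the theorem shows that reusing or reweighting controls does not improve the rate.

In terms of the required pool size, the answer is tight on the logarithmic scale for all $K$ and $q$.

**Corollary 2** *Let $C/n\le\varepsilon\le c$, and let $m_*$ be the least $m\ge n$ for which $R\le\varepsilon$. Then*

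$$\log\frac{e\,m_*}{n}\ \asymp\ 1+K\log\Big(1+\frac q{\varepsilon n}\Big),$$

*with constants depending only on $\Gamma$.*

**Proof** See Appendix A. ■

## 4. Solution Approaches

This section proves the upper bounds. It works with any $d$-dimensional linear space $V$ of functions that contains the constants, on any covariate space. Thus $V$ may include interactions or splines. The condition $m\ge\rho_0n$ is assumed throughout.

### 4.1 A Quadratic Program and Its Dual

Sums over $\mathcal T$ or $\mathcal C$ are taken over the units' covariate vectors. Define the seminorm

$$\|g\|^2=\sum_{\mathcal T}g^2+\rho^{-1}\sum_{\mathcal C}g^2 .$$

> **Algorithm 1** Quadratic programming-based matching
>
> 1. Let $\phi$ be a vector of functions spanning $V$. Compute $M=\sum_{\mathcal T}\phi\phi^\top+\rho^{-1}\sum_{\mathcal C}\phi\phi^\top$.
> 2. With $v(w)=\sum_{\mathcal T}\phi-n\sum_jw_j\phi(\mathbf Z_j)$, minimize $v(w)^\top M^+v(w)$ over $w\in\mathcal W_n$.
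> 3. Return the minimizer of least Euclidean norm, or draw $n$ controls with inclusion probabilities $nw_j$.

This is a Mahalanobis balancing method of the type studied by Kallus (2020). It has no tuning parameter and does not use $\Gamma$. Its analysis rests on the quantity

$$J=\sup_{g\in V,\ \|g\|\le1}\Big\{\sum_{\mathcal T}g_+-\sum_{\mathcal C}g_+\Big\},\qquad g_+=\max\{g,0\}.$$

Let $J^\circ$ be the same quantity after one treated unit and one control have been deleted, with $\rho$ unchanged.

**Lemma 3** *If $f\in V$ and $\operatorname{Var}_Qf\le1$, then the weights of Algorithm 1 satisfy*

$$E\,B(w,f)^2\le\frac{9(\Gamma+1)}n\,E(1+J^\circ)^2 .$$

**Proof** The square root of the objective in Step 2 is $\sup_{\|g\|\le1}nB(w,g)$. By the minimax theorem, its minimum equals $\sup_{\|g\|\le1}F(g)$, where $F(g)$ is $\sum_{\mathcal T}g$ minus the sum of the $n$ largest control values of $g$.

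Suppose that $\|g\|\le1$ and $F(g)>0$. Let $\tau$ be the $n$-th largest control value. Then

$$F(g)=\sum_{\mathcal T}(g-\tau)-\sum_{\mathcal C}(g-\tau)_+\le J\,\|g-\tau\|.$$

One has $n\tau<\sum_{\mathcal T}g\le\sqrt n$. If $\tau<0$, then at least $m/2$ controls have $g\le\tau$, so $n\tau^2/2\le1$. In both cases $|\tau|\le\sqrt{2/n}$. Since $\|1\|=\sqrt{2n}$, it follows that $\|g-\tau\|\le3$. Hence

$$|B(w,f)|\le3J\|f\|/n .$$

The bias is unchanged by adding a constant to $f$, so assume that $f$ has mean zero under $Q$. Deleting a treated unit lowers $J$ by at most one, and deleting a control cannot lower it. Therefore $J\le1+J^\circ$ for any choice of the deleted units, and $J^\circ$ is independent of those units. Apply this to each term of $\|f\|^2$, using $E_Pf^2\le\Gamma$ and $E_Qf^2\le1$. The result is

$$E\big[J^2\|f\|^2\big]\le n(\Gamma+1)\,E(1+J^\circ)^2 .\qquad■$$

### 4.2 Analysis of the Dual

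In this subsection, $\mathcal T$, $\mathcal C$ and $\|\cdot\|$ refer to the samples after the two deletions. The following thinning is used only in the proofs.

Keep each control $\mathbf Z_j$ independently with probability $(dP/dQ)(\mathbf Z_j)/(2\Gamma)$. Let $U$ consist of the treated units and the kept controls, listed in uniformly random order. Call $U$ *large* if it contains at least $m/(8\Gamma)$ controls, and put $\omega=8\Gamma/\rho$.

**Lemma 4** *(i) Given the data, any specified $j$ controls are all discarded with probability at least $2^{-j}$.*

*(ii) The probability that $U$ is not large is at most $e^{-m/(32\Gamma)}$.*

*(iii) Given the list of covariate vectors of a large $U$, any specified $j$ positions are all treated with probability at most $\omega^j$.*

**Proof** Each retention probability is at most $1/2$, which gives (i). The number kept is binomial with mean at least $m/(4\Gamma)$, so Chernoff's bound gives (ii). Given their number, the kept controls are independent with law $P$. The treated positions therefore form a uniformly random subset, independent of the list. The probability in (iii) is thus at most $(n/|U|)^j$. ■

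The first bound uses the marginal structure, and is effective when $r$ is large.

**Lemma 5** *If $V$ is the additive space and $r\ge64e\Gamma$, then $E(J^\circ)^2\le C(1+q/r)$.*

**Proof** Call $k$ *admissible* if some $g\in V$ is positive on exactly $k$ treated units and on at most $k$ controls. Let $k^\circ$ be the largest admissible integer. For $\|g\|\le1$,

$$\sum_{\mathcal T}g_+-\sum_{\mathcal C}g_+=\int_0^\infty\big[\#_{\mathcal T}(g>\gamma)-\#_{\mathcal C}(g>\gamma)\big]\,d\gamma\le\int_0^\infty\min\{\#_{\mathcal T}(g>\gamma),k^\circ\}\,d\gamma,$$

because $g-\gamma\in V$. The last integral is the sum of the $k^\circ$ largest treated values of $g_+$. Hence $J^\circ\le\sqrt{k^\circ}$.

A set $A=\{g>0\}\subseteq U$ is determined by its $K$ marginal histograms. Indeed, if $A'\subseteq U$ has the same histograms, then $\sum_{A'}g=\sum_Ag=\sum_Ug_+$. This forces $A'\supseteq A$, and the two sets have the same size. Consequently, at most $\binom{q+k-1}{k}^K$ sets of this form have size $k$.

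Suppose that $k$ is admissible, and fix a witness $g$. With probability at least $2^{-k}$, thinning discards every control on which $g$ is positive. Then $\{g>0\}\subseteq U$ consists of $k$ treated units. By Lemma 4,

$$\Pr(k\text{ is admissible})\le2^k\Big[\big(e(1+q/k)\big)^{Kk}\omega^k+e^{-m/(32\Gamma)}\Big].$$

If $k\ge64e\Gamma q/r$, then $e(1+q/k)\le r/(32\Gamma)$, so the first term in brackets is at most $4^{-k}$. The second is also at most $4^{-k}$, because $k\le n$ and $\rho\ge\rho_0$. Summation over $k$ gives $Ek^\circ\le64e\Gamma q/r+4$. ■

Counting all threshold sets does not give the right order when $K$ is large. The next argument counts only sets that are separated with a margin. It does not use additivity.

**Lemma 6** *For every $V$ of dimension $d$, $E(J^\circ)^2\le C(1+d/L)$.*

**Proof** Put $s=1+d/L$, $b=s^{-1/2}$ and $\gamma_j=2^{-j}b$ for $j\ge1$. Let $E_{j,k}$ be the event that some $g\in V$ satisfies

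$$\|g\|\le1,\qquad\#_{\mathcal T}(g>\gamma_j)\ge k,\qquad\#_{\mathcal C}(g>\gamma_j/2)\le4k .$$

Let $k_j$ be the largest $k\ge0$ for which $E_{j,k}$ occurs.

*Step 1: reduction to levels.* Every real $x$ satisfies

$$x_+\le\frac{x^2}{4b}+\sum_{j\ge1}\gamma_j1\{x>\gamma_j\},\qquad x_+\ge\frac14\sum_{j\ge1}\gamma_j1\{x>\gamma_j/2\}.$$

Apply the first inequality on $\mathcal T$ and the second on $\mathcal C$. If the difference $\#_{\mathcal T}(g>\gamma_j)-\frac14\#_{\mathcal C}(g>\gamma_j/2)$ is positive, then its first term is at most $k_j$. Therefore

$$J^\circ\le\frac{\sqrt s}4+\frac1{\sqrt s}\sum_{j\ge1}2^{-j}k_j .\tag{2}$$

It suffices to prove

$$\Pr(E_{j,k})\le3\cdot2^{-k}\qquad\text{for }Cjs\le k\le n.\tag{3}$$

This gives $(Ek_j^2)^{1/2}\le C'js$, and the lemma then follows from (2) and Minkowski's inequality.

*Step 2: a net that does not depend on the labels.* Fix $j$ and write $\gamma=\gamma_j$. Condition on the list of covariate vectors of a large $U$. In the space of restrictions of $V$ to $U$, which has dimension $d'\le d$, consider the convex body

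$$\mathcal G=\Big\{g:\ \sum_Ug^2\le\rho,\quad\sum_U(g-\gamma/2)_+^2\le1\Big\}.$$

The function $x\mapsto\operatorname{vol}(\mathcal G\cap(x-\mathcal G))$ is supported on $2\mathcal G$ and has integral $\operatorname{vol}(\mathcal G)^2$. Hence there is a $g_0\in\mathcal G$ such that the symmetric convex set

$$\mathcal G_0=(\mathcal G-g_0)\cap(g_0-\mathcal G)$$

has volume at least $2^{-d'}\operatorname{vol}(\mathcal G)$.

Put $\epsilon=2^{-j}/12$. Choose a maximal set $\mathcal N\subseteq\mathcal G$ for which the translates $g'+(\epsilon/2)\mathcal G_0$ are disjoint. They all lie in a translate of $(1+\epsilon/2)\mathcal G$, so

$$|\mathcal N|\le(6/\epsilon)^d=(72\cdot2^j)^d .$$

By maximality, each $g\in\mathcal G$ has a $g'\in\mathcal N$ with $g-g'\in\epsilon\mathcal G_0$. Thus

$$g-g'=\epsilon(a-g_0)=\epsilon(g_0-a')$$

for some $a,a'\in\mathcal G$. At every position of $U$, this gives

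$$|g-g'|\le\epsilon\big(\max\{a,a'\}+|g_0|\big).$$

The set $F=\{|g_0|>b\}$ does not depend on $g$, and $|F|\le\rho s$. Each of $a$ and $a'$ exceeds $2b$ at no more than $s$ positions, by the second constraint defining $\mathcal G$. Consequently,

$$|g-g'|\le3\epsilon b=\gamma/4\quad\text{outside }F,\text{ except at no more than }2s\text{ positions.}\tag{4}$$

*Step 3: the probability bound.* Suppose that $E_{j,k}$ occurs with $k\ge8s$, and fix a witness $g$. With probability at least $16^{-k}$, thinning discards every control with $g>\gamma/2$. The restriction of $g$ to $U$ then belongs to $\mathcal G$. For the corresponding $g'$, put

$$A(g')=\{g'>3\gamma/4\}\setminus F .$$

If $F$ contains fewer than $k/4$ treated units, then (4) shows that $A(g')$ contains at least $k/2$ treated units and at most $k/4$ controls. It therefore contains at least $y=\max\{k/2,|A(g')|/2\}$ treated units. For a fixed $g'$, Lemma 4(iii) bounds the probability of this by

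$$2^{|A(g')|}\omega^y\le(4\omega)^y\le(4\omega)^{k/2}.$$

Similarly, when $k\ge32e\Gamma s$, the probability that $F$ contains at least $k/4$ treated units is at most

$$(4e|F|\omega/k)^{k/4}\le(32e\Gamma s/k)^{k/4}.$$

Altogether,

$$\Pr(E_{j,k})\le16^k\Big[(72\cdot2^j)^d(4\omega)^{k/2}+(32e\Gamma s/k)^{k/4}+e^{-m/(32\Gamma)}\Big].$$

Take $\rho_0$ large enough that $1024\,\omega\le\rho^{-1/2}/4$. After multiplication by $16^k$, the first term is at most $2^{-k}e^{5jd-kL/4}$. This is at most $2^{-k}$ for $k\ge20js$. The second term contributes at most $2^{-k}$ for $k\ge Cs$. So does the third, since $m\ge\rho_0k$. This proves (3). ■

**Theorem 7** *Let $P\le\Gamma Q$, $m\ge\rho_0n$, $f\in V$ and $\operatorname{Var}_Qf\le1$. Then Algorithm 1 satisfies*

$$E\,B(w,f)^2\le C\Big(\frac1n+\min\Big\{1,\frac d{n\log(m/n)}\Big\}\Big).$$

*If $V$ is the additive space, it also satisfies $E\,B(w,f)^2\le C(1/n+\Phi)$.*

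**Proof** The first claim follows from Lemmas 3 and 6 and the trivial bound $J^\circ\le\sqrt n$. For the second, use Lemma 5 when $r\ge64e\Gamma$. Otherwise $r-1\le C\log r$, and so $d/L\le q/\log r\le Cq/(r-1)$. ■

### 4.3 Comparison with Signed Weights

The following construction uses the shrinkage predictor of Forster and Warmuth (2002).

**Proposition 8** *There are outcome-blind real weights with sum one such that, whenever $P\le\Gamma Q$, $f\in V$ and $\operatorname{Var}_Qf\le1$,*

$$E\Big[B(w,f)^2+\sum_jw_j^2\Big]\le C\Big(\frac1n+\frac dm\Big).$$

**Proof** For a point $x$, form the orthogonal projection matrix onto the restrictions of $V$ to $(x,\mathbf Z_1,\dots,\mathbf Z_m)$. Denote its first row by $(\ell(x),b_1(x),\dots,b_m(x))$. Then $0\le\ell\le1$, and

$$\sum_jb_jf(\mathbf Z_j)=(1-\ell)f(x),\qquad\sum_jb_j^2\le\ell .$$

The projection has trace at most $d$. Exchangeability under $Q$, together with $P\le\Gamma Q$, gives $E\ell(\mathbf X_1)\le\Gamma d/m$.

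Let $\bar\ell$ be the treated average of $\ell$, and set $w_j=n^{-1}\sum_ib_j(\mathbf X_i)+\bar\ell/m$. These weights sum to one, and $\sum_jw_j^2\le2\bar\ell+2/m$. With $f$ centered under $Q$,

$$B(w,f)=\frac1n\sum_{\mathcal T}\ell f-\frac{\bar\ell}m\sum_{\mathcal C}f .$$

Given the pool, the first sum has independent terms. By Cauchy–Schwarz, the first term has second moment at most $\Gamma/n+\Gamma^2d/m$. The second has second moment at most $1/m$. ■

For example, take $K=\lceil n\log^2n\rceil$ binary covariates and $m=n^3$. Signed weights then have risk $O(1/n)$. By Theorem 1, the risk of every outcome-blind nonnegative weighting stays bounded away from zero.

## 5. Mutual Information as a Measure of Removable Bias

The barrier in Theorem 1(a) also appears for independent covariates with well-filled bins. In that case its constant can be computed.

Fix $q$, and let $Q$ be uniform on all $q^K$ joint bins. For a function of one covariate, let $\|\cdot\|_2$ be the root mean square over its bins. Let $\mathcal P(D)$ consist of the product laws with marginals $P_k=(1+\delta_k)Q_k$, where

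$$\sum_k\|\delta_k\|_2^2\le D^2,\qquad\max_k\|\delta_k\|_\infty\le n^{-1/4}.$$

In the regime below, $D$ is the largest population bias before matching, over additive $f$ with $\operatorname{Var}_Qf\le1$. Define $R^*$ in the same way as $R$, but with this $Q$ and with $P\in\mathcal P(D)$ in place of the overlap condition.

Let $I(t;X_k)$ and $H(t)$ denote the empirical mutual information and entropy over all $n+m$ units. Thus $\sum_kI(t;X_k)$ is the objective of Sun and Nikolaev (2016), evaluated before any selection.

> **Algorithm 2** Sequential selection with parameter $\varepsilon\in(0,1)$
>
> 1. From the treated histograms $\hat P_k$, compute $\hat\delta_k=\hat P_k/Q_k-1$ and $S=\sum_k\|\hat\delta_k\|_2^2$.
> 2. Set $\alpha=\min\{1,\sqrt{2(1-\varepsilon)L/S}\}$ and $W(x)=\prod_k(1+\alpha\hat\delta_k(x_k))$.
> 3. Scan the pool. Accept control $j$ independently with probability $2W(\mathbf Z_j)/\rho$ if this is at most one, and otherwise reject it.
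> 4. Return the first $n$ accepted controls. If there are too few, complete the group arbitrarily.

The algorithm uses $O((n+m)K)$ arithmetic operations.

**Theorem 9** *In the model above, suppose that $n\to\infty$, $L\to\infty$, $L=o(n)$ and $D\ge1$. Suppose that $p/(nL)$ has a positive finite limit, and that*

$$\frac{p/n+D^2}{2L}\to\iota\in(0,\infty).$$

*(a) If $P\in\mathcal P(D)$ has $\sum_k\|\delta_k\|_2^2=D^2$, then $\sum_kI(t;X_k)/H(t)\to\iota$ in probability.*

*(b) The minimax risk satisfies $\sqrt{R^*}/D\to(1-\iota^{-1/2})_+$.*

*(c) The worst-case root mean squared bias of Algorithm 2, divided by $D$, has upper limit at most $(1-\sqrt{(1-\varepsilon)/\iota})_+$. This holds even without averaging over its randomization.*

**Proof** See Appendix B. ■

In this model, all of the bias can be removed asymptotically exactly when the marginal information does not exceed the treatment entropy. The term $p/n$ reflects the familiar upward bias of plug-in information estimates (Panzeri and Treves, 1996). Here it is as costly as real confounding. For bounded $D$, consistent matching is possible if and only if $\lim p/(2nL)\le1$.

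## 6. Limitations and Future Research Directions

First, the two sides of (1) differ by a factor of up to $\lambda^2$ when $1\ll K\ll L$. The exact risk in this range is not determined here, although Corollary 2 has no such gap.

Second, the response is normalized by its variance. When $\Phi$ is small, the least favorable response is concentrated on a small subpopulation, and uniformly bounded responses may allow a smaller bias. The upper bounds also require the response to lie in the space being balanced.

Third, Theorems 1 and 7 concern weights, or equivalently the bias averaged over a random control group. Drawing a single group adds a variance that they do not bound. The lower bounds apply to minimizers of mutual information, but it is not claimed that those minimizers attain them.

## 7. Conclusion

Under overlap and an additive response, the value of a control pool to matching falls quickly with the number of covariates. Once $K\ge\log(m/n)$, the pool is worth $n\log(m/n)$ observations, which is the order of the information needed to specify a control group. A quadratic program extracts this value. Doing better in the worst case requires negative weights or the use of outcomes.

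## Appendix A. Proofs of the Lower Bounds

**Proposition 10** *Let $1\le N\le m$. Let $K'$ and $u$ be integers with $1\le K'\le K$ and $1\le u\le(K'+1)/2$. Put $q'=\lfloor K/K'\rfloor(q-1)$ and $h=K'-u+1$. Then*

$$R_N+\frac1n\ge c\Big(\frac u{K'}\Big)^2\min\Big\{1,\frac{q'}n\Big(\frac Nm\Big)^{1/h}\Big\}.$$

*This holds even if the method knows $Q$.*

**Proof** Set

$$\sigma=\frac1{32}\Big(\frac Nm\Big)^{1/h},\qquad\eta=\min\Big\{1-\frac1\Gamma,\frac{\sigma q'}{8n}\Big\},\qquad\beta=\frac1{2K'},\qquad\theta=\beta u\le\frac12 .$$

If $\eta<1/n$, the claim is immediate. Assume therefore that $\eta n\ge1$.

*Construction.* Form $K'$ disjoint blocks of $\lfloor K/K'\rfloor$ covariates. A *code* is a covariate together with one of its nonzero bins, so each block has $q'$ codes. Under $Q$, a unit is *blank* with probability $1-\eta$, meaning that all its covariates are zero. Otherwise it is *coded*: it carries one uniformly chosen code from each block, independently, and its other covariates are zero.

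Mark each code independently with probability $\beta$. A marked code can be thought of as a contraindication to treatment. To draw from $P$, draw from $Q$ and replace the unit by a blank one if it carries a marked code. Then $P\le Q/(1-\eta)\le\Gamma Q$. Let

$$f(x)=\theta\,1\{x\text{ is coded}\}-\#\{\text{marked codes of }x\}.$$

On the support of $Q$, the indicator equals the number of codes in the first block, so $f$ is additive. Averaging over the marks gives

$$E\operatorname{Var}_Qf\le\eta\big[(\theta-\tfrac12)^2+\tfrac12\big]\le\eta .\tag{5}$$

*The posterior.* Call a code *seen* if some treated unit carries it. Seen codes are unmarked. Marking an unseen code leaves the likelihood of each coded treated unit unchanged, and it cannot decrease the likelihood of a blank one. Hence each unseen code is marked with posterior probability at least $\beta$. The pool contains no information about the marks.

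Write $\psi(x)=E[f(x)\mid\mathcal T]$. Then $\psi=0$ on blank units, $\psi=\theta$ on coded treated units, and $\psi\le\theta$ on all controls. Moreover, $\psi\le0$ on coded controls that carry at least $u$ unseen codes. Call the other coded controls *useful*.

*Few controls are useful.* Let $n_1$ be the number of coded treated units, and let $G$ be the event $n_1\le8\eta n$. On $G$, at most a fraction $\sigma$ of the codes in each block is seen. A useful control has seen codes in at least $h\ge K'/2$ blocks. Given $\mathcal T$, on $G$, a control is therefore useful with probability at most

$$\eta\,2^{K'}\sigma^h\le\eta N/(8m).$$

Since $w_j\le1/N$, it follows that on $G$,

$$E\big[B(w,f)\mid\mathcal T\big]\ge\theta\big(n_1/n-\eta/8\big).$$

Now $En_1=\eta n(1-\beta)^{K'}\ge\eta n/2$, and $En_1^2\le2(\eta n)^2$. The second bound gives $E[n_11_{G^c}]\le\eta n/4$. Consequently $E[B1_G]\ge\theta\eta/8$, and $EB^2\ge\theta^2\eta^2/64$.

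By homogeneity in $f$ and (5), the same second moment is at most $\eta$ times the worst-case risk of the method. Thus $R_N\ge\theta^2\eta/64$. ■

**Proof of the lower bounds in Theorem 1** Suppose first that $1\le\log(m/N)\le K$. Take $K'=\lceil\log(m/N)\rceil$ and $u=\lceil K'/2\rceil$. Then $(m/N)^{1/h}\le e^2$ and $q'\ge Kq/(8\log(m/N))$, so

$$R_N+\frac1n\ge c\min\Big\{1,\frac{Kq}{n\log(m/N)}\Big\}.\tag{6}$$

With $N=1$, this is the last assertion of the theorem. With $N=n$, it gives the lower bound in (1) for $K\ge L$, because $L/K\le r-1$.

Suppose next that $K<L$, so that $r>e$. Put $\ell=1+\log r$, and take $N=n$, $K'=K$ and $u=\lceil K/(2\ell)\rceil$. Then $1/h\le(1+1/\ell)/K$, which gives $\rho^{1/h}\le er$. Also $u/K\ge1/(2\lambda)$, $q'\ge q/2$ and $r-1\ge r/2$. Proposition 10 now gives the lower bound in (1). ■

**Proof of Corollary 2** Write $x=q/(\varepsilon n)$. By (1), $R\le\varepsilon$ whenever $\rho\ge\rho_0$ and $r\ge1+Cx$. Since $\log(1+Cx)\le C\log(1+x)$ for $C\ge1$, the upper bound follows.

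For the lower bound, take $m=\max\{m_*,\lceil\rho_0n\rceil\}$. Extra controls can be ignored, so $R+1/n\le2\varepsilon$.

If $K\ge L$, then (6) and the smallness of $\varepsilon$ give $L\ge cKx\ge cK\log(1+x)$.

If $K<L$, apply Proposition 10 with $N=n$, $K'=K$ and $u=\lceil K/2\rceil$. It gives $r^2\ge cx$. Together with $\log r>1$, this again yields $L\ge cK\log(1+x)$.

Finally, $L\le C\log(em_*/n)$ and $\log(em_*/n)\ge1$. ■

## Appendix B. Proof of Theorem 9

Constants here may depend on $q$, on the limits in the theorem, and on the fixed parameters $\varepsilon$ and $a$. Note that $D^2=O(L)$ and $K\asymp nL=o(n^2)$. All estimates are uniform over $\mathcal P(D)$.

**Concentration.** Multinomial moments give

$$E\|\hat\delta_k-\delta_k\|_2^2=\frac{q-1-\|\delta_k\|_2^2}n,\qquad\operatorname{Var}\|\hat\delta_k\|_2^2=O\Big(\frac{\|\delta_k\|_2^2}n+\frac1{n^2}\Big).$$

The covariates are independent, so

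$$S=\sum_k\|\delta_k\|_2^2+p/n+o_P(1).\tag{7}$$

By Hoeffding's inequality, the event $G=\{\max_k\|\hat\delta_k\|_\infty\le2n^{-1/4}\}$ fails with probability at most $2Kq\,e^{-2\sqrt n/q^2}$.

**Part (a).** Let $\zeta_k=\hat Q_k/Q_k-1$, where $\hat Q_k$ is the pool histogram. In probability, all $\hat\delta_k$ and $\zeta_k$ tend to zero uniformly. Also $E\sum_k\|\zeta_k\|_2^2=p/m=o(L)$. A quadratic expansion of relative entropy gives

$$(n+m)\sum_kI(t;X_k)=(1+o_P(1))\frac{nm}{2(n+m)}\sum_k\|\hat\delta_k-\zeta_k\|_2^2=(1+o_P(1))\frac{nS}2 .$$

Since $(n+m)H(t)=(1+o(1))nL$, the claim follows from (7).

**Part (c).** Center $f$ under $Q$. Then $|f|\le\sqrt{qK}$, so the event $G^c$ contributes $o(1)$ to the risk. Condition on a treatment group for which $G$ holds, and let $\tilde Q=WQ$.

Under the product law $\tilde Q$, the variable $\log W$ has variance $O(L)$ and mean

$$(1+o(1))\,\alpha^2S/2\le(1-\varepsilon+o(1))L .$$

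By Chebyshev's inequality, $\tilde Q(W>\rho/2)=O(1/L)$. The number of accepted controls is therefore binomial with mean $(2-o(1))n$. It is less than $n$ with exponentially small probability, which again contributes $o(1)$ to the risk. Otherwise, the selected controls are independent draws from $\tilde Q(\,\cdot\mid W\le\rho/2)$.

Let $\bar f$ be the treated mean of $f$. By additivity, $E_{\tilde Q}f=\alpha\bar f$ and $\operatorname{Var}_{\tilde Q}f\le2$. Conditioning on $W\le\rho/2$ changes the mean by $O(L^{-1/2})$ and leaves the variance bounded. The realized bias is thus $(1-\alpha)\bar f+o(1)$ in mean square.

Finally, $|E_Pf|\le D$ and $\operatorname{Var}\bar f\le2/n$. By (7),

$$0\le1-\alpha\le\big(1-\sqrt{(1-\varepsilon)/\iota}\big)_++o_P(1).$$

This proves (c). Letting $\varepsilon\downarrow0$ gives the upper bound in (b).

**The lower bound in (b).** The argument is a variant of the van Trees inequality (Gill and Levit, 1995). Let $e_1,\dots,e_{q-1}$ be an orthonormal basis of the mean-zero functions of one covariate. Fix $a>2$. Draw independent coefficients $\xi_{kl}$ with density proportional to $(1-x^2/a^2)^{a^2/2-1}$ on $[-a,a]$. For such a coefficient $\xi$, integration by parts gives

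$$E[\xi g(\xi)]=E[(1-\xi^2/a^2)g'(\xi)],\qquad E\xi^2=\frac{a^2}{a^2+1}=:\nu<1.\tag{8}$$

Set

$$f(x)=p^{-1/2}\sum_{k,l}\xi_{kl}e_l(x_k),\qquad\delta_k=Dp^{-1/2}\sum_l\xi_{kl}e_l .$$

Then $\|\delta_k\|_\infty=O(n^{-1/2})$. For large $n$, the pair $(P,f)$ belongs to the model unless $\sum\xi_{kl}^2>p$. This exception has probability at most $e^{-cp}$. It is negligible because $|B|=O(\sqrt p)$.

The prior expectation of the treated mean of $f$ is $\nu D$. It remains to bound the mean over the selected controls.

Fix one coefficient $\xi$. Let $\hat\xi=E[\xi\mid\mathcal T]$ and $v=E\hat\xi^2$. Let $\mu$ be the conditional mean of $\hat\xi$ given all the coefficients. The Fisher information of $\mathcal T$ for $\xi$ is uniformly at most some $s=(1+o(1))nD^2/p$.

Since $v=E[\xi\mu]$, Cauchy–Schwarz gives $E\mu^2\ge v^2$. By (8) and the Cramér–Rao inequality,

$$v^2\le E(\partial_\xi\mu)^2\le s\,(v-E\mu^2)\le s\,(v-v^2).$$

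Hence

$$v\le\bar v:=\frac s{1+s}=(1+o(1))\frac{D^2}{p/n+D^2}.$$

Let $\psi(x)=E[f(x)\mid\mathcal T]$. Under $Q$, it is a sum of independent centered terms, each of size $O(p^{-1/2})$, and $E\operatorname{Var}_Q\psi\le\bar v$. Put $z=\sqrt{2L/\bar v}$. Because $D\ge1$ and $L=o(n)$, one has $z=o(\sqrt p)$. Uniformly in $\mathcal T$, therefore,

$$\log E_Qe^{z\psi}\le(1+o(1))\frac{z^2}2\operatorname{Var}_Q\psi .$$

Every $w\in\mathcal W_n$ satisfies

$$\sum_jw_j\psi(\mathbf Z_j)\le\frac1z\log\Big(\frac1n\sum_je^{z\psi(\mathbf Z_j)}\Big).$$

The pool is independent of $\mathcal T$ and of the coefficients. Jensen's inequality then gives, for every method,

$$E\sum_jw_jf(\mathbf Z_j)\le\frac Lz+(1+o(1))\frac{z\bar v}2=(1+o(1))\frac D{\sqrt\iota}.$$

Thus $EB\ge D(\nu-\iota^{-1/2}-o(1))$. Letting $a\to\infty$ completes the proof. ■
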